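# Efficient Use of Within-Machine Pairs in U-statistics-based Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

This paper has seven sections. It asks whether the surrogate risk of Chen et al. (2023), which averages the loss over pairs stored on the same machine, makes the best use of those pairs. In general it does not. Section 1 formulates the question. Section 2 gives the efficiency bound for unbiased estimators and a data-driven estimator that attains it. Section 3 shows that, in the degenerate case, the factor $\sqrt K$ lost by using $K$ machines is unavoidable if and only if a symmetry of the loss moves an eigenfunction of the kernel. For finite-rank kernels without such a symmetry, the full-sample rate is attained with a bounded number of observations per machine. The proofs occupy Sections 4 – 6, and Section 7 discusses computation.

## 1 Within-machine estimators

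Each of $K\ge2$ machines holds $n\ge2$ observations. All $N=nK$ observations are independent with law $P$ on a standard Borel space. A pair $(z,z')$ produces a *record* $W(z,z')$ in another standard Borel space. The main example is the whole loss curve, $W(z,z')=\ell(\cdot\,;z,z')$. The *array* of $z_1,\dots,z_s$ is $(W(z_i,z_j))_{i\ne j}$.

A **within-machine estimator** is any measurable, possibly randomized, function of the $K$ local arrays. The naive estimator of Chen et al. (2023) is of this kind, as are their SU-ERM and OS-ERM estimators when started from it. So is every estimator in a study where only pairwise measurements within each site are available.

We use the following conditions.

**(C1)** The kernel $f(z,z')$ is bounded, symmetric and a measurable function of $W(z,z')$.

**(C2)** The set $\Theta\subset\mathbb R^p$ is compact and convex, with $p$ fixed. The loss $\ell(\theta;z,z')$ is symmetric in $(z,z')$ and is determined by $\theta$ and the record. The loss and its $\theta$-derivatives up to order four are continuous in $\theta$ and uniformly bounded. The population risk has a unique minimizer $\theta^*$, which is interior, with Hessian $H\succ0$. For a fixed $v\in\mathbb R^p$, $f=-v^\top H^{-1}\nabla\ell(\theta^*;\cdot,\cdot)$.

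**(C3)** The record is a bounded vector in $\mathbb R^q$, and $f$ is a polynomial in its coordinates.

Condition (C1) is assumed throughout. Put $\tau(Q)=\iint f\,dQ\,dQ$ and write the Hoeffding decomposition at $P$ as
$$f(z,z')=\tau(P)+g(z)+g(z')+h(z,z').$$
The kernel $h$ is *canonical*: it is symmetric and integrates to zero in each variable. We identify kernels with integral operators on $L^2(P)$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function and the Frobenius norm of a vector or matrix.

There are $M_w=N(n-1)/2$ within-machine pairs and $M_c=N(N-n)/2$ cross-machine pairs. Set
$$\omega=\frac{M_c}{M_w+M_c}\in[1/2,1],\qquad \kappa=\omega^2\Big(\frac1{M_w}+\frac1{M_c}\Big)=\frac{2\omega}{N(n-1)},$$
so that $K/N^2\le\kappa\le4K/N^2$. For a kernel $q$, let $\Delta(q)$ be its within-machine average minus its cross-machine average. Let $U_N$ be the average of $f$ over all pairs and $\bar U$ its average over within-machine pairs. Then
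$$\bar U-U_N=\omega\Delta(h),\qquad \mathbb E\{\omega\Delta(q)\}^2=\kappa\|q\|^2\quad\text{for canonical }q. \tag{1}$$

Under (C2), let $\widehat\theta_N$ minimize the full U-statistic risk $\mathcal L_N$. Let $\widetilde\theta$ minimize the surrogate risk $\widetilde{\mathcal L}_N$, the average of the $K$ local risks. When interior, $\widetilde\theta$ solves the fixed-point equation $\nabla\widetilde{\mathcal L}_N=0$ of the iterations of Chen et al. (2023). The first lemma reduces risk minimization to the estimation of $\tau$.

**Lemma 1.** *Under (C2), as $N\to\infty$,*
$$v^\top(\widetilde\theta-\widehat\theta_N)=\bar U-U_N+O_{\mathbb P}\big(\sqrt{\kappa/N}\big).$$

When $g=0$, the error of $U_N$ has order $1/N$ and that of $\bar U$ has order $\sqrt K/N$. Under (C2), this happens exactly when $v$ is a degenerate direction in the sense of Section 2 of the supplement of Chen et al. (2023). Since only about $N^2/(2K)$ pairs are seen, the slower rate may look unavoidable.

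A simple example shows otherwise. Let $Z$ be real and bounded, and let $W=f=zz'$. Write $W_{ij}=Z_iZ_j$. If $\mathbb EZ^3\ne0$, then
$$\tau=(\mathbb EZ)^2=\frac{\{\mathbb E(W_{12}W_{23}^2)\}^2}{\mathbb E(W_{12}^2)\,\mathbb E(W_{12}^3)}. \tag{2}$$
Replace each expectation on the right by its within-machine average. When $\mathbb EZ=0$, the error is $O_{\mathbb P}(1/N)$, even with $n=3$. If $P$ is symmetric about zero, (2) breaks down, and Theorem 4 will show that no within-machine estimator improves on $\sqrt K/N$ near $P$.

**Remark 1.** *The statistic $\bar U$ was studied by Lin and Xi (2010). Chen and Peng (2021) established its $K$-fold variance inflation under degeneracy, and Theorem S2 of Chen et al. (2023) concerns the analogue for risk minimization. These results analyze particular estimators. Repartitioning (Vogel et al., 2019) and the design of incomplete U-statistics (Blom, 1976; Kong and Zheng, 2021) change which pairs are evaluated. Kim et al. (2024) reduce variance using additional unlabeled data. Here the evaluated pairs are fixed, nothing else is observed, and we optimize over the estimator.*

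## 2 The efficiency bound and the corrected estimator

A *feature of order $s$* is a bounded measurable function $F$ of the array of $Z_1,\dots,Z_s$. Its influence function is
$$a_F(z)=\sum_{i=1}^s\{\mathbb E(F\mid Z_i=z)-\mathbb EF\}.$$
Let $\mathcal S\subset L^2(P)$ be the closed span of the influence functions of features of all orders. Let $h_{\mathcal S}$ be the projection of $h$ on $\mathcal S\otimes\mathcal S$, and define the canonical kernel
$$r=h-h_{\mathcal S}.$$

**Theorem 1.** *Let $T$ be a within-machine estimator with $\mathbb E_PT^2<\infty$. Suppose that, for some $\varepsilon>0$, $\mathbb E_QT=\tau(Q)$ whenever $\|dQ/dP-1\|_\infty\le\varepsilon$. Then, for all $n,K\ge2$,*
$$\operatorname{Var}_P(T)=\operatorname{Var}_P(U_N)+\kappa\|r\|^2+\mathbb E_P\{T-U_N-\omega\Delta(r)\}^2.$$

The excess variance is therefore at least $\kappa\|r\|^2$, whereas that of $\bar U$ is $\kappa\|h\|^2$. We close the gap with control variates.

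Let $F=(F_1,\dots,F_m)^\top$ consist of permutation-symmetric features of order $s\le n/2$, each bounded by one. On machine $k$, let $u_k$ be the average of $F(I)$ over all $s$-subsets $I$. Let $A_k$ be the average of $F(I)F(J)^\top$ over ordered pairs of *disjoint* $s$-subsets. For a symmetric matrix $B$, define
$$D=\frac1K\sum_kA_k-\frac1{K(K-1)}\sum_{k\ne l}u_ku_l^\top,\qquad T(B)=\bar U-\omega\operatorname{tr}(BD). \tag{3}$$
Both averages in $D$ have expectation $\mathbb EF\,\mathbb EF^\top$. Hence $T(B)$ is unbiased under every distribution. Write $a=(a_{F_1},\dots,a_{F_m})^\top$ and $q_B(z,z')=a(z)^\top Ba(z')$.

**Lemma 2.** *The matrix $D$ is unchanged when $F$ is replaced by $F-\mathbb EF$. After this replacement, call the two averages in (3) $A_w$ and $A_c$. There are random matrices $R_w,R_c$ such that, for every symmetric $B$, $\operatorname{tr}\{B(A_w-R_w)\}$ and $\operatorname{tr}\{B(A_c-R_c)\}$ are the within-machine and cross-machine averages of $q_B$, and*
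$$\mathbb E\|R_w\|^2\le\frac{8m^2s^3}{n^3K},\qquad \mathbb E\|R_c\|^2\le\frac{8m^2s^3}{n^3K^2}.$$

For large $n$, the *corrected estimator* $\widehat T$ is constructed as follows.

(i) For each order, take the indicators of a countable algebra generating the Borel sets of the array space. List them all in one sequence, with the $j$th of order at most $j+1$. Choose $m=m_n\to\infty$ with $m\le\log n$, and put $s=m+1$. Average each of the first $m$ features over ordered tuples of distinct points from an $s$-set. This gives a symmetric $F$ of order $s$ and leaves the influence functions unchanged.

(ii) Reserve $n_0=\lfloor\sqrt n\rfloor$ observations on every machine. Divide those on the first machine into $\lfloor n_0/(4s)\rfloor$ groups, each made of four disjoint $s$-sets $I,I',J,J'$. Fix $i\in I$ and $j\in J$, and obtain $I''$ from $I'$ by replacing one element with $i$. Let $\widehat G$ and $\widehat\Omega$ be the averages over groups of
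$$s^2F(I)\{F(I'')-F(I')\}^\top\quad\text{and}\quad s^2\{F(I)-F(I')\}f(Z_i,Z_j)\{F(J)-F(J')\}^\top .$$

(iii) Let $\widehat B$ be a measurable minimizer of $\widehat\Phi(B)=\operatorname{tr}(B\widehat GB\widehat G)-2\operatorname{tr}(B\widehat\Omega)$ over symmetric $B$ with $\|B\|\le m$.

(iv) Compute $D'$ as in (3) from the unreserved observations, and set $\widehat T=\bar U-\omega\operatorname{tr}(\widehat BD')$.

The construction uses neither $P$ nor the form of the map $W$.

**Theorem 2.** *The estimator $\widehat T$ is unbiased for $\tau(Q)$ under every $Q$. As $n\to\infty$, with $K\ge2$ varying arbitrarily,*
$$\mathbb E_P\{\widehat T-U_N-\omega\Delta(r)\}^2=o(\kappa),\qquad \operatorname{Var}_P(\widehat T)=\operatorname{Var}_P(U_N)+\kappa\{\|r\|^2+o(1)\}.$$
*If $Q_n\to P$ in total variation, then $\limsup\kappa^{-1}\mathbb E_{Q_n}(\widehat T-U_N)^2\le\|r\|^2$.*

**Corollary 1.** *Assume (C2). In step (ii), replace $\theta^*$ and $H$ in $f$ by the empirical risk minimizer and its Hessian, both computed from the reserved observations on the first machine. Put $\check\theta_v=v^\top\widetilde\theta-\omega\operatorname{tr}(\widehat BD')$. As $n\to\infty$,*
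$$\check\theta_v-v^\top\widehat\theta_N=\omega\Delta(r)+o_{\mathbb P}(\sqrt K/N).$$

**Remark 2.** *If $r=0$ and $K$ is bounded, the difference in Corollary 1 is $o_{\mathbb P}(1/N)$. The corrected estimator is then equivalent to the global estimator even in a degenerate direction. Access to the raw observations corresponds to $W(z,z')=(z,z')$, for which $r=0$ always. Thus our lower bounds concern the information in the pair losses, and they hold with unlimited communication.*

## 3 The case of a degenerate kernel

When $g=0$, the kernel $r$ has a concrete description. A **symmetry** is a law $\pi$ of $(Z,\widetilde Z)$, with both marginals $P$, such that
$$W(Z_1,Z_2)=W(\widetilde Z_1,\widetilde Z_2)\quad\text{a.s.}$$
for independent draws $(Z_i,\widetilde Z_i)$ from $\pi$. For example, a $P$-preserving map $\gamma$ with $W(\gamma z,\gamma z')=W(z,z')$ gives the symmetry $\widetilde Z=\gamma Z$.

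Call $\psi\in L^2(P)$ *invariant* if $\psi(Z)=\psi(\widetilde Z)$ a.s. under every symmetry. The invariant functions form a closed subspace $\mathcal I$, with orthogonal projection $\Pi$.

**Lemma 3.** *The functions $\psi_F(z)=\mathbb E(F\mid Z_1=z)$, where $F$ ranges over all features, form a dense subspace of $\mathcal I$.*

This is a coupling version of the description of graphon orbits by rooted subgraph densities in Lovász and Szegedy (2015). We give a short proof for general records, using exchangeability arguments of the kind found in Kallenberg (2005, Chapter 7).

**Theorem 3.** *If $g=0$, then $h$ commutes with $\Pi$ and $r=h(\mathrm{Id}-\Pi)$. In particular, $r=0$ if and only if every eigenfunction of $h$ with a nonzero eigenvalue is invariant.*

The next theorem shows that this dichotomy does not depend on unbiasedness. Let
$$\mathcal Q=\{Q:\chi^2(Q,P)\le1/(n\sqrt K)\}.$$

**Theorem 4.** *Suppose $g=0$.*

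*(i) If $r\ne0$, let $\lambda$ be an eigenvalue of $r$ of largest modulus. For all sufficiently large $N$, every within-machine estimator $T$ satisfies*
$$\sup_{Q\in\mathcal Q}\mathbb E_Q\{T-\tau(Q)\}^2\ge\frac{\lambda^2K}{8N^2}.$$
*Under (C2), the same bound holds for estimating $v^\top\theta^*(Q)$, where $\theta^*(Q)$ minimizes the risk under $Q$.*

*(ii) If $r=0$, then $\sup_{Q\in\mathcal Q}\mathbb E_Q\{\widehat T-\tau(Q)\}^2=o(K/N^2)$ as $n,K\to\infty$.*

For finite-rank kernels with $r=0$, the factor $K$ can be removed entirely. Assume (C3) and fix $s\le n/2$. Let $F$ list all monomials of degree at most $s$ in the array of $s$ points, symmetrized and scaled to be bounded by one.

Divide each machine's data into $\lfloor n/(2s)\rfloor$ groups of $2s$ points. For a group, let $y$ be the average of $f$ over its pairs. Let $X(c)$ be the average of $\{F(I)-c\}\{F(J)-c\}^\top$ over its ordered splits into two $s$-sets. With $\widehat c=K^{-1}\sum_ku_k$, define
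$$\widetilde B=\arg\min_{B=B^\top}\Big[\widehat{\operatorname{Var}}\{y-\operatorname{tr}(BX(\widehat c))\}+\|B\|^2/N\Big], \tag{4}$$
where $\widehat{\operatorname{Var}}$ is the empirical variance over all groups.

**Theorem 5.** *Assume (C3), $g=0$, $r=0$, and that $h$ has finite rank. There is $s_0$, depending on $(P,W,f)$, such that the following hold for each fixed $s\ge s_0$, all $n\ge2s$ and all $K\ge2$.*

*(i) For a matrix $B_0$ and a constant $C$, both free of $(n,K)$, the unbiased estimator $T(B_0)$ satisfies $\mathbb E_P\{T(B_0)-U_N\}^2\le C/(nN^2)$.*

*(ii) As $N\to\infty$, the data-driven estimator satisfies*
$$T(\widetilde B)-U_N=O_{\mathbb P}\Big(\frac1{N\sqrt n}\Big).$$

*(iii) Suppose (C2) also holds, and compute $y$ with $\widetilde\theta$ and $\nabla^2\widetilde{\mathcal L}_N(\widetilde\theta)$ in place of $\theta^*$ and $H$. Then $v^\top\widetilde\theta-\omega\operatorname{tr}(\widetilde BD)-v^\top\widehat\theta_N$ has the same order.*

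**Remark 3.** *Theorem 5 places no upper limit on $K$. With $n$ fixed, only $O(N)$ pairs are observed, and the error improves from $N^{-1/2}$ for $\bar U$ to $N^{-1}$. If $n\to\infty$, however slowly, $N\{T(\widetilde B)-\tau(P)\}$ has the same weighted chi-square limit as $N\{U_N-\tau(P)\}$. For kernels of infinite rank we obtain no rate for the $o(1)$ in Theorem 2, and we do not claim the rate $1/N$ for arbitrary $K$.*

**Remark 4.** *The following examples have $W=f$.*

*(a) Let $f=zz'$, with $Z$ bounded, centered and nonconstant. If $P$ is symmetric about zero, then $r=h$. Otherwise some odd moment $\mathbb EZ^j$ is nonzero. Lemma 3 makes $z^j\mathbb EZ^j$, and hence $z$, invariant, so $r=0$.*

*(b) Let $P$ be uniform on the circle and let $f$ be rotation invariant, as for Watson's statistic. Then $\mathcal I$ consists of the constants and $r=h$. So $\bar U$ has minimum variance at $P$ among unbiased within-machine estimators, for every $n$ and $K$.*

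*(c) Let $P$ be uniform on $[0,1]$ and let $f=\sum_{j\ge1}2\cos(\pi jz)\cos(\pi jz')/(\pi j)^2$, the Cramér–von Mises kernel. Reflection about $1/2$ is a symmetry, and $\int f^2(z,z')\,dz'$ is a nonconstant affine function of $z^2(1-z)^2$. Hence $\mathcal I$ consists of the functions that are even about $1/2$. The irreducible share of the excess variance is*
$$\|r\|^2/\|h\|^2=\sum_{j\text{ odd}}j^{-4}\Big/\sum_{j\ge1}j^{-4}=15/16.$$

## 4 Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* Both empirical risks are uniformly Lipschitz and have pointwise variance $O(1/N)$. They therefore converge uniformly in probability, and both minimizers are consistent. The gradients at $\theta^*$ are $O_{\mathbb P}(N^{-1/2})$, and the Hessians at $\theta$ equal $H+O_{\mathbb P}(N^{-1/2})+O(\|\theta-\theta^*\|)$. So both minimizers are within $O_{\mathbb P}(N^{-1/2})$ of $\theta^*$.

Let $\Xi=\widetilde{\mathcal L}_N-\mathcal L_N$. By (1), its first three derivatives at $\theta^*$ are $O_{\mathbb P}(\sqrt\kappa)$. Its fourth derivative is bounded. With probability tending to one $\nabla\mathcal L_N(\widehat\theta_N)=0$, so
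$$\nabla\widetilde{\mathcal L}_N(\widehat\theta_N)=\nabla\Xi(\theta^*)+O_{\mathbb P}\big(\sqrt{\kappa/N}+N^{-3/2}\big).$$
Here $N^{-3/2}\le\sqrt{\kappa/N}$. Substitute this into
$$0=\nabla\widetilde{\mathcal L}_N(\widehat\theta_N)+\{H+O_{\mathbb P}(N^{-1/2})\}(\widetilde\theta-\widehat\theta_N)$$
and use $-v^\top H^{-1}\nabla\Xi(\theta^*)=\bar U-U_N$. □

*Proof of Lemma 2.* Adding a constant vector $c$ to $F$ adds $\bar uc^\top+c\bar u^\top+cc^\top$ to both averages, where $\bar u=K^{-1}\sum_k u_k$. We may thus center $F$, after which each coordinate has second moment at most one.

For a U-statistic of order $d$ on $n$ points, the variance of the $j$th Hoeffding component is $\binom dj/\binom nj\le(d/n)^j$ times that of the $j$th-order part of its kernel. Hence the components of order at least $j$ have total variance at most $(d/n)^j$ times the kernel variance.

For disjoint $I,J$, the product $F(I)F(J)^\top$ has no component of order zero or one. Its second-order part is $s^{-2}\sum_{i\in I,j\in J}a(Z_i)a(Z_j)^\top$. So $A_k$ is the average of $a(Z_i)a(Z_j)^\top$ over $i\ne j$ on machine $k$, plus a centered remainder with second moment at most $m^2(2s/n)^3$. Averaging over machines gives the bound on $R_w$.

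Next write $u_k=\bar a_k+e_k$, where $\bar a_k$ is the local average of $a$. The two terms are uncorrelated. Both $\mathbb E\|u_k\|^2$ and $\mathbb E\|\bar a_k\|^2$ are at most $ms/n$, and $\mathbb E\|e_k\|^2\le m(s/n)^2$. Let $R_c$ be the average over $k\ne l$ of
$$u_ku_l^\top-\bar a_k\bar a_l^\top=e_ku_l^\top+\bar a_ke_l^\top .$$
Each summand has second moment at most $2m^2(s/n)^3$, and summands with different sets $\{k,l\}$ are orthogonal. Thus $\mathbb E\|R_c\|^2\le4m^2(s/n)^3/\{K(K-1)\}$, which gives the stated bound. □

*Proof of Lemma 3.* Under a symmetry, $F(Z_1,\dots,Z_s)=F(\widetilde Z_1,\dots,\widetilde Z_s)$ a.s. Conditioning on $(Z_1,\widetilde Z_1)$ shows that $\psi_F\in\mathcal I$. These functions form a linear space because a feature can be viewed as having any larger order.

Conversely, let $\mathbf W$ be the array of an infinite i.i.d. sequence $(Z_i)$. Given $\mathbf W$, draw a conditionally independent copy $(\widetilde Z_i)$ of the sequence. The copy is i.i.d. with law $P$ and has the same array. Finite permutations of the indices preserve $\sigma(\mathbf W)$, so the pairs $(Z_i,\widetilde Z_i)$ are exchangeable.

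By de Finetti's theorem, the pairs are conditionally i.i.d. with a random law $\pi$. The law of large numbers shows that both marginals of $\pi$ equal $P$ a.s. Equality of the arrays then shows that $\pi$ is a.s. a symmetry.

For $\psi\in\mathcal I$, it follows that
$$2\,\mathbb E\operatorname{Var}\{\psi(Z_1)\mid\mathbf W\}=\mathbb E\{\psi(Z_1)-\psi(\widetilde Z_1)\}^2=0.$$
By martingale convergence and truncation, $\psi(Z_1)$ is an $L^2$ limit of features $F$. Conditioning on $Z_1$ gives $\psi_F\to\psi$. □

## 5 Proofs of Theorems Related to the Efficiency Bound

*Proof of Theorem 1.* Put $V=T-U_N$. The first step is the polynomial argument of Halmos (1946). For bounded centered $u$ and small $t$, unbiasedness gives
$$\mathbb E_P\Big[V\prod_{i=1}^N\{1+tu(Z_i)\}\Big]=0.$$
Comparing coefficients shows that $V$ is orthogonal to $1$, to $\sum_iu(Z_i)$ and to $\sum_{i<j}u(Z_i)u(Z_j)$. By polarization and density, $V$ is orthogonal to $\sum_{i<j}q(Z_i,Z_j)$ for every square-integrable canonical $q$. Consequently $V\perp U_N$, and $\operatorname{Var}(T)=\operatorname{Var}(U_N)+\mathbb EV^2$.

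Let $\Sigma_w$ and $\Sigma_c$ be the sums of $r$ over within-machine and cross-machine pairs. If $F$ and $F'$ are features of the arrays of two different machines $k$ and $l$, then
$$\mathbb E\Big[FF'\sum_{i\text{ on }k}\ \sum_{j\text{ on }l}r(Z_i,Z_j)\Big]=\langle a_F\otimes a_{F'},r\rangle=0.$$
Such products span a dense subspace of the square-integrable functions of these two arrays. The conditional expectation of $T$ given the observations on machines $k$ and $l$ is one of those functions. Summing over $k<l$ gives $\mathbb E(T\Sigma_c)=0$.

On the other hand, $\mathbb E(U_N\Sigma_c)=\omega\langle h,r\rangle=\omega\|r\|^2$. Since $V\perp\Sigma_w+\Sigma_c$, we obtain $\mathbb E(V\Sigma_w)=-\mathbb E(V\Sigma_c)=\omega\|r\|^2$. Therefore
$$\mathbb E\{V\omega\Delta(r)\}=\omega^2(M_w^{-1}+M_c^{-1})\|r\|^2=\kappa\|r\|^2=\mathbb E\{\omega\Delta(r)\}^2.$$
Thus $V-\omega\Delta(r)$ is orthogonal to $\omega\Delta(r)$, and the identity follows. □

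*Proof of Theorem 2.* The bounded matrix $\widehat B$ is independent of $D'$, which has mean zero. This proves unbiasedness.

We first work under an arbitrary $Q$, writing $h^Q$, $a^Q$ and $q_B^Q$ for the corresponding objects. The matrices in step (ii) are unbiased for
$$G=\mathbb E_Q\{a^Q(Z)a^Q(Z)^\top\},\qquad \Omega=\mathbb E_Q\{a^Q(Z)h^Q(Z,Z')a^Q(Z')^\top\}.$$
Moreover,
$$\Phi(B):=\operatorname{tr}(BGBG)-2\operatorname{tr}(B\Omega)=\|h^Q-q_B^Q\|_Q^2-\|h^Q\|_Q^2 .$$
Each of $\widehat G$ and $\widehat\Omega$ averages $\lfloor n_0/(4s)\rfloor$ independent matrices of norm $O(m^3)$. Hence, uniformly in $Q$,
$$\mathbb E_Q\sup_{\|B\|\le m}|\widehat\Phi(B)-\Phi(B)|=O(m^9n_0^{-1/2})=o(1).$$
With $\widehat q=q^Q_{\widehat B}$, this yields
$$\mathbb E_Q\|h^Q-\widehat q\|_Q^2\le\min_{\|B\|\le m}\|h^Q-q_B^Q\|_Q^2+o(1). \tag{5}$$

A feature of order $d$ satisfies $\|a_F\|^2\le d\operatorname{Var}(F)$. The influence functions of the indicators in step (i) therefore span a dense subspace of $\mathcal S$. So $h_{\mathcal S}$ can be approximated by kernels $q_B$ with $B$ symmetric and finitely supported. Any such fixed $B$ is feasible for large $n$, and boundedness makes $\|h^Q-q_B^Q\|_Q$ continuous in $Q$ in total variation. Thus (5) gives
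$$\limsup\mathbb E_{Q_n}\|h^{Q_n}-\widehat q\|_{Q_n}^2\le\|r\|^2. \tag{6}$$

Let primes denote quantities computed from the unreserved observations. By (1) and Lemma 2,
$$\widehat T-U_N=\omega(\Delta-\Delta')(h^Q)+\omega\Delta'(h^Q-\widehat q)-\omega\operatorname{tr}\{\widehat B(R_w'-R_c')\}. \tag{7}$$
For canonical $q$, terms from distinct pairs are orthogonal, so
$$\mathbb E\{(\Delta-\Delta')(q)\}^2=\|q\|^2\Big(\frac1{M_w'}+\frac1{M_c'}-\frac1{M_w}-\frac1{M_c}\Big)=o(\kappa)\|q\|^2. \tag{8}$$
The last term of (7) has second moment $O\{m^7/(n^3K)\}=o(\kappa)$. Given the reserved observations, the middle term has second moment $\{1+o(1)\}\kappa\|h^Q-\widehat q\|_Q^2$. Together with (6), this proves the statement about $Q_n$.

Now take $Q=P$. Since $\widehat q\in\mathcal S\otimes\mathcal S$, we have $\|h-\widehat q\|^2=\|r\|^2+\|h_{\mathcal S}-\widehat q\|^2$. By (6), $\mathbb E\|h_{\mathcal S}-\widehat q\|^2\to0$. Applying (8) to $r$, the middle term of (7) differs from $\omega\Delta(r)$ by $o(\sqrt\kappa)$ in $L^2$. The variance formula follows from Theorem 1. □

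*Proof of Corollary 1.* By the first paragraph of the proof of Lemma 1, the estimated kernel differs from $f$ by $O_{\mathbb P}(n_0^{-1/2})$ in supremum norm. This changes $\widehat\Phi$ by $O_{\mathbb P}(m^4n_0^{-1/2})=o_{\mathbb P}(1)$, uniformly over feasible $B$. Hence $\|h_{\mathcal S}-\widehat q\|\to0$ in probability.

The matrix $\widehat B$ still depends only on reserved observations. Conditioning on them in the middle term of (7) gives
$$\bar U-\omega\operatorname{tr}(\widehat BD')-U_N=\omega\Delta(r)+o_{\mathbb P}(\sqrt\kappa).$$
Now apply Lemma 1. □

## 6 Proofs of Theorems Related to the Degenerate Case

*Proof of Theorem 3.* Each $a_F$ is a sum of functions of the form in Lemma 3, so $\mathcal S\subset\mathcal I$.

Since $g=0$, the kernel $h=f-\tau(P)$ is a function of the record. For a feature $F$, the product $h(Z_0,Z_1)F(Z_1,\dots,Z_s)$ is therefore again a feature. Integrating out $Z_0$ shows that its mean vanishes, as does its conditional mean given any $Z_i$ with $i\ge1$. Its influence function is thus $h\psi_F$. By Lemma 3,
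$$h\mathcal I\subset\mathcal S\subset\mathcal I.$$
The self-adjoint operator $h$ preserves $\mathcal I$ and so commutes with $\Pi$. The operator $h\Pi$ is then self-adjoint with range in $\mathcal S$. Writing $\Pi_{\mathcal S}$ for the projection on $\mathcal S$, we get
$$h_{\mathcal S}=\Pi_{\mathcal S}h\Pi_{\mathcal S}=\Pi_{\mathcal S}(h\Pi)\Pi_{\mathcal S}=h\Pi.$$
Finally, $(\mathrm{Id}-\Pi)h=0$ exactly when the range of $h$ lies in $\mathcal I$. □

*Proof of Theorem 4.* (i) We use a perturbation whose score vanishes in the observed experiment, a mechanism familiar from finite mixtures (Chen, 1995).

By Theorem 3, there is $\phi\perp\mathcal I$ with $\|\phi\|=1$ and $h\phi=\lambda\phi$. It is centered, and $|\phi|\le\|h\|_\infty/|\lambda|$. Set $t^2=1/(n\sqrt K)\le N^{-1/2}$. For large $N$, $Q=(1+t\phi)P$ belongs to $\mathcal Q$, and $\tau(Q)-\tau(P)=\lambda t^2$.

The likelihood ratio of one local array is the conditional expectation of $\prod_{i\le n}\{1+t\phi(Z_i)\}$ given that array. Its linear term vanishes because, by Lemma 3, $\mathbb E\{\phi(Z_i)F\}=0$ for every feature $F$. By Jensen's inequality and orthogonality, the chi-square divergence between the two laws of the array is at most
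$$\sum_{j\ge2}\binom njt^{2j}\le\sum_{j\ge2}\frac{K^{-j/2}}{j!}\le\frac1K .$$
The likelihood ratio of all $K$ arrays thus has second moment at most $(1+1/K)^K\le e$. The triangle and Cauchy–Schwarz inequalities give
$$|\lambda|t^2\le\big[\mathbb E_Q\{T-\tau(Q)\}^2\big]^{1/2}+\sqrt e\,\big[\mathbb E_P\{T-\tau(P)\}^2\big]^{1/2}.$$
The bound follows from $t^4=K/N^2$ and $(1+\sqrt e)^2<8$.

Under (C2), the risk under $Q$ and its Hessian converge uniformly to those under $P$, so $\theta^*(Q)\to\theta^*$. The gradient of the $Q$-risk at $\theta^*$ is
$$t^2\,\mathbb E_P\{\phi(Z)\phi(Z')\nabla\ell(\theta^*;Z,Z')\},$$
since the linear term again vanishes by Lemma 3. Expanding the first-order condition gives $v^\top\{\theta^*(Q)-\theta^*\}=\lambda t^2+o(t^2)$. The same argument applies, and the strict inequality $(1+\sqrt e)^2<8$ absorbs the remainder.

(ii) Every sequence chosen from $\mathcal Q$ tends to $P$ in total variation. Theorem 2 therefore gives $\sup_{\mathcal Q}\mathbb E_Q(\widehat T-U_N)^2=o(\kappa)$. For $Q\in\mathcal Q$ and $Q$-almost every $z$,
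$$\Big|\int f(z,z')\,Q(dz')-\tau(P)\Big|^2\le\frac{\|h\|_\infty^2}{n\sqrt K}.$$
Hoeffding's variance formula then gives $\operatorname{Var}_Q(U_N)=O(\sqrt K/N^2)$ uniformly on $\mathcal Q$. This is $o(K/N^2)$. □

*Proof of Theorem 5.* We first express $\tau(Q)-\tau(P)$ exactly as a quadratic form in observable moments.

The case $h=0$ holds with $B_0=0$ below. Otherwise write $h(z,z')=\phi(z)^\top\Lambda\phi(z')$, where $\Lambda$ is invertible and diagonal and $\phi$ is a finite vector of bounded, centered, orthonormal eigenfunctions. By Theorem 3, their coordinates lie in $\mathcal I$. Polynomials are dense in $L^2$ of any compactly supported law. By Lemma 3, there is therefore a vector $\xi=\xi(Z_1,\dots,Z_d)$ of polynomial features such that $\mathbb E_P\{\xi\phi(Z_1)^\top\}$ is invertible.

For $Q\ll P$, put $\mu(Q)=\int\phi\,dQ$ and $\Psi(Q)=\mathbb E_Q\{\xi\phi(Z_1)^\top\}$. Let $\xi'$ be computed from independent points $Z_1',\dots,Z_d'$, and define
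$$\begin{aligned}
\delta(Q)&=\tau(Q)-\tau(P)=\mu^\top\Lambda\mu,\\
b(Q)&=\mathbb E_Q\{\xi\,h(Z_1,Z_1')\}=\Psi\Lambda\mu,\\
\Gamma(Q)&=\mathbb E_Q\{\xi\,h(Z_1,Z_1')\,\xi'^\top\}=\Psi\Lambda\Psi^\top.
\end{aligned}$$
If $\Psi$ is invertible, then $\delta=b^\top\Gamma^{-1}b$. This is the identity behind the Nyström method (Williams and Seeger, 2001). By continuity, $\delta\det\Gamma=b^\top\operatorname{adj}(\Gamma)b$ for every $\Psi$. Since $\det\Gamma(P)\neq0$,
$$\delta(Q)=\Big\{1-\frac{\det\Gamma(Q)}{\det\Gamma(P)}\Big\}\,\delta(Q)+b(Q)^\top\,\frac{\operatorname{adj}\{\Gamma(Q)\}\,b(Q)}{\det\Gamma(P)}. \tag{9}$$

The right side of (9) is a finite sum of products of two factors, and every factor vanishes at $Q=P$. Every factor is also the $Q$-expectation of a fixed polynomial feature, because a product of expectations is the expectation of a product over disjoint sets of points. For all large $s$, each factor is therefore linear in $\mathbb E_QF-c$, where $c=\mathbb E_PF$. Thus, for some symmetric $B_0$ and all $Q\ll P$,
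$$\delta(Q)=(\mathbb E_QF-c)^\top B_0(\mathbb E_QF-c).$$

(i) The bounded symmetric function $y-\tau(P)-\operatorname{tr}\{B_0X(c)\}$ of $2s$ points has mean zero under every $Q\ll P$. Taking $Q=(1+tu)P$ and polarizing shows that all its Hoeffding components vanish. Hence $B=B_0$ satisfies
$$y-\tau(P)=\operatorname{tr}\{BX(c)\}\quad\text{a.s.} \tag{10}$$

Let $B$ be any symmetric solution of (10). Comparing second-order components gives $q_B=h$. Averaging (10) over all $2s$-subsets of each machine gives $\bar U-\tau(P)=\operatorname{tr}(BA_w)$. By Lemma 2, $\operatorname{tr}(BD)=\Delta(h)-\operatorname{tr}(BR_c)$, and so
$$T(B)-U_N=\omega\operatorname{tr}(BR_c). \tag{11}$$
Part (i) follows from $\mathbb E\|R_c\|^2=O\{1/(nN^2)\}$.

(ii) We have $\widehat c-c=O_{\mathbb P}(N^{-1/2})$, and $\|X(\widehat c)-X(c)\|\le C\|\widehat c-c\|$ on every group. By (10), the objective in (4) is $O_{\mathbb P}(1/N)$ at $B_0$, hence also at $\widetilde B$. It follows that
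$$\|\widetilde B\|=O_{\mathbb P}(1),\qquad \widehat{\operatorname{Var}}\big[\operatorname{tr}\{(\widetilde B-B_0)X(c)\}\big]=O_{\mathbb P}(1/N).$$

Let $\mathcal N$ be the space of symmetric matrices $E$ with $\operatorname{tr}\{EX(c)\}=0$ a.s. Within the symmetric matrices, write $\widetilde B-B_0=E_1+E_2$ with $E_1\in\mathcal N$ and $E_2\in\mathcal N^\perp$. Since $X(c)$ is centered, its covariance form is positive definite on $\mathcal N^\perp$. There are at least $N/(4s)$ i.i.d. groups, so the empirical covariance converges in probability to this form. Hence $\|E_2\|=O_{\mathbb P}(N^{-1/2})$.

Identity (11) holds a.s. simultaneously on the finite-dimensional affine space $B_0+\mathcal N$. Therefore
$$T(\widetilde B)-U_N=\omega\operatorname{tr}\{(B_0+E_1)R_c\}-\omega\operatorname{tr}(E_2D).$$
By (1) and Lemma 2, $\|D\|=O_{\mathbb P}(\sqrt\kappa)$. As $\sqrt{\kappa/N}\le2/(N\sqrt n)$, both terms have the required order.

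(iii) The substitution changes $y$ by $O_{\mathbb P}(N^{-1/2})$, uniformly over groups. The bounds on $\widetilde B$ and $E_2$ in (ii) are unaffected. Lemma 1 then gives the result. □

## 7 Details on Communication and Computation

For $\widehat T$, each machine sends its local average of $f$, the vector $u_k$ and the matrix $A_k$. The first machine also sends $\widehat B$. This takes one round and $O(m^2)$ real numbers per machine, where $m$ may diverge arbitrarily slowly.

The complete averages in $D'$ are not needed. Each machine may draw $L=n^2m^5$ independent uniform pairs $(I,J)$ of disjoint $s$-sets of unreserved points. It then averages the symmetrized products to form $A_k$, and averages $\{F(I)+F(J)\}/2$ over the same draws to form $u_k$.

The resulting $D'$ still has mean zero and is unchanged by centering $F$. After centering, the sampling errors in $A_k$ and $u_k$ have second moments at most $m^2/L$ and $m/L$. Given the data, they are centered and independent across machines. They therefore change $\widehat T$ by a term with second moment $O\{m^4/(KL)\}=o(\kappa)$, and Theorem 2 continues to hold. With $m\le\log\log n$, each machine evaluates the indicators of step (i) only $n^{2+o(1)}$ times. For comparison, $\bar U$ requires order $n^2$ kernel evaluations per machine.
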